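# A SHORT PROOF OF OPTIMAL ORDER FOR RATIONAL ITERATIONS WITH TWO EVALUATIONS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

A simple zero of a function $f$ is to be approximated by a rational iteration without memory that makes two evaluations of $f$ or its derivatives per step. Kung and Traub proved that the order of such an iteration is at most 2. We give a short, self-contained proof of their theorem, for all derivative orders and all rationally chosen evaluation points. It uses only polynomials of degree at most two, one differentiation, and interpolation at three points.

The same estimate shows which evaluations a second-order iteration must make. From this we also recover Kung and Traub's formula for the optimal efficiency of these iterations when each arithmetic operation has unit cost.

## 1. INTRODUCTION

Our subject is the highest order with which an iteration without memory can approach a simple zero of a real function. Kung and Traub [74] conjectured that $n$ evaluations per step allow order at most $2^{n-1}$. They proved this for rational iterations with $n=2$ (Kung and Traub [73, Theorem 4.4]). Order 2 is attained by the iterations of Newton and of Steffensen [33],

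$$(1.1)\qquad \gamma(f)(x)=x-\frac{f(x)}{f'(x)},\qquad \psi(f)(x)=x-\frac{f(x)^2}{f(x+f(x))-f(x)}.$$

The original proof uses three preparatory theorems to identify the evaluations and the first terms of a canonical series. It then eliminates the coefficients of the iteration by two separate calculations, one for each remaining type of evaluation.

Later work compares functions that an iteration cannot tell apart, a device found already in Brent, Winograd and Wolfe [73]. Woźniakowski [75, 76] based his order of information on it and obtained the bound $2^{n-1}$ for Hermitian information. Wasilkowski [81] added further cases. In that framework the test function may vary with the starting point, whereas Kung and Traub assume an error estimate only for each fixed function.

Colbrook [26] has now proved the whole conjecture, for fixed functions and arbitrary deterministic rules; see also Castro Marín [26a, 26b]. Colbrook first obtains a lower bound at each scale by locating zeros of Wronskians and choosing nested balls of parameters. He then builds one entire counterexample by an infinite sequence of corrections. This second stage remains when his proof is specialized to $n=2$.

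We give a direct proof of the theorem of Kung and Traub. The use of indistinguishable functions is taken from the work above. The dimension count and the interval of attainable zeros that we use also occur in Colbrook [26, Section 3]. The simplification comes from the fact that, for a rational iteration, the error estimate can be *differentiated with respect to the function*. We then need no infinite construction, no Wronskians, no canonical series, and no prior identification of the evaluations. The argument depends on rationality and does not give Colbrook's more general theorem.

Section 2 fixes the definitions and Section 3 explains the idea. The proof is in Section 4 and is complete at Theorem 4.1. The rest of the paper derives the theorem on optimal efficiency.

## 2. BASIC CONCEPTS

Let $D$ consist of the real analytic functions $f$, each given on an open interval where it has a zero $\alpha_f$ and where $f'$ has no zero. A *rational two-evaluation iteration without memory* $\varphi$ is specified by integers $h,k\ge0$ and real rational functions $U_0,U_1,U_2$. One step from $x$ is

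$$(2.1)\qquad \begin{aligned} z_0&=U_0(x), & y&=f^{(h)}(z_0),\\ z_1&=U_1(x,y), & v&=f^{(k)}(z_1), \qquad \varphi(f)(x)=U_2(x,y,v).\end{aligned}$$

For each $f\in D$ these expressions must be defined at all $x\neq\alpha_f$ close enough to $\alpha_f$. We write $\Omega$ for the class of such iterations. Kung and Traub impose further conditions, namely local convergence and restrictions on the form of $U_1$ and $U_2$. We do not need these, so $\Omega$ contains their class $\Omega_2$. It also contains $\gamma$ and $\psi$.

The *order* $p(\varphi)$ is the supremum of the positive integers $p$ such that

$$(2.2)\qquad \varphi(f)(x)-\alpha_f=O(|x-\alpha_f|^p)\quad\text{as }x\to\alpha_f,\quad\text{for each } f\in D.$$

If there is no such $p$, the order is $0$. No uniformity in $f$ is assumed. Kung and Traub require $(\varphi(f)(x)-\alpha_f)/(x-\alpha_f)^p$ to have a finite limit for every $f$ and a nonzero limit for some $f$. An iteration of order $p$ in their sense has order $p$ in ours.

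Let $V$ be the three-dimensional space of real polynomials of degree at most 2, normed by the largest modulus of a coefficient. A member of $V$ belongs to $D$ when restricted to a suitable interval about a simple zero. For $f\in V$ we use (2.1) at every $x$ where no denominator vanishes.

We call $w\in V$ *invisible* in the step (2.1) if

$$(2.3)\qquad w^{(h)}(z_0)=w^{(k)}(z_1)=0 .$$

Adding a multiple of such a $w$ to $f$ leaves $y$ unchanged, hence also $z_1$, $v$ and $\varphi(f)(x)$. Since (2.3) consists of two linear conditions on $V$, there is always an invisible $w$ with $\|w\|=1$.

## 3. OUTLINE OF THE PROOF OF OPTIMAL ORDER

We hold the starting point fixed, take it as the origin, and vary the polynomial $f$. Rationality turns (2.2) into an identity

$$\varphi(f)(0)=\alpha+\alpha^pR(f),$$

where $\alpha$ is the zero of $f$ and $R$ is smooth (Lemma 4.1). Differentiating in an invisible direction $w$ of norm 1 gives $w(\alpha)=O(|\alpha|^p)$ (Lemma 4.2).

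Invisibility depends on $f$ only through the first value $y$. With $y$ held fixed, a zero of size $\varepsilon$ can still be moved across an interval of length proportional to $\varepsilon$. So a single $w$ is $O(\varepsilon^p)$ on that whole interval. For a polynomial of degree at most 2 and norm 1, this forces $p\le2$ (Theorem 4.1).

## 4. OPTIMAL ORDER

In both lemmas, $\varphi\in\Omega$ satisfies (2.2) with an integer $p\ge2$. We attach the parameter $\theta=(\alpha,s,b)$ to the polynomial

$$f(t)=s(t-\alpha)+b(t-\alpha)^2,\qquad s\ne0 .$$

By the implicit function theorem, $\theta$ is a smooth local coordinate on $V$. Near a given polynomial $f_0$ with parameter $\theta_0=(\alpha_0,s_0,b_0)$, the coordinate $\alpha$ is the only zero of $f$ in a fixed neighborhood of $\alpha_0$.

**Lemma 4.1**

*For every $\theta_0$ outside the zero set of a certain nonzero polynomial, the following holds with $x=\alpha_0$. There are an open ball $B\subset V$ about $f_0$ and a smooth function $R$ on $B$ such that, for $f\in B$ with $\alpha\ne x$, the step (2.1) is defined and*

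$$(4.1)\qquad \varphi(f)(x)=\alpha+(\alpha-x)^pR(f).$$

**Proof**

Let $x$ vary for the moment and put $d=\alpha-x$. All quantities in (2.1) are rational in $(d,\theta)$, and they are defined off the zero set of some nonzero polynomial. Including that polynomial as a factor of the denominator, write

$$\varphi(f)(x)-\alpha=\frac{P(d,\theta)}{d^{\,m}Q(d,\theta)},$$

where $P,Q$ are polynomials, $Q(0,\theta)\not\equiv0$, and the step is defined whenever $d\,Q(d,\theta)\neq0$.

For each $\theta$ with $s\,Q(0,\theta)\neq0$, (2.2) gives $P=O(|d|^{m+p})$. These $\theta$ are dense, so $P=d^{\,m+p}P_1$ for a polynomial $P_1$. Take any of them as $\theta_0$, fix $x=\alpha_0$, and let $R=P_1/Q$. ∎

Fix such a $\theta_0$ and move the origin to $x$. Thus $x=0$ and $f_0(0)=0$. Shrink $B$ so that $f'(\alpha)$ and the gradient of $R$ are bounded on $B$, and $|p\alpha^{p-1}R|\le\frac12$ there.

**Lemma 4.2**

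*There is a constant $K$ such that, if $f\in B$, $\alpha\ne0$, and $w$ is invisible in the step for $f$, then*

$$|w(\alpha)|\le K|\alpha|^p\|w\|.$$

**Proof**

Replace $f$ by $f+\tau w$ in (4.1), and let a dot denote differentiation at $\tau=0$. The left side does not depend on $\tau$, so

$$0=(1+p\alpha^{p-1}R)\,\dot\alpha+\alpha^p\dot R .$$

Here $\dot\alpha=-w(\alpha)/f'(\alpha)$, the factor in parentheses is at least $\frac12$, and $\dot R=O(\|w\|)$ uniformly on $B$. ∎

We can now prove the theorem of Kung and Traub.

**Theorem 4.1**

*Every $\varphi\in\Omega$ has $p(\varphi)\le2$.*

**Proof**

Suppose that (2.2) holds with $p\geq 2$, and take $f_0$ and $B$ as above. The point $z_0$ is fixed, because $x$ is. Let $u(t)=t-z_0$ if $h=0$, and $u(t)=1$ otherwise. Then $u^{(h)}(z_0)=0$, and $|u(t)|\ge t$ for small $t>0$.

For small $\varepsilon,\eta>0$ and each $\beta$ in $J=[\varepsilon,(1+\eta)\varepsilon]$, put

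$$(4.2)\qquad f_\beta(t)=f_0(t)-f_0(\varepsilon)-\frac{f_0(\beta)-f_0(\varepsilon)}{u(\beta)}\,u(t).$$

The numerator of the fraction is $O(\eta\varepsilon)$ and its denominator has modulus at least $\varepsilon$. Hence $\|f_\beta-f_0\|=O(\varepsilon+\eta)$. Fix $\eta$ so that $f_\beta\in B$ for all small $\varepsilon$ and all $\beta\in J$. The zero $\alpha$ of $f_\beta$ is then $\beta$.

Since $u^{(h)}(z_0)=0$, the value $y=f_\beta^{(h)}(z_0)$ is the same for all $\beta\in J$, and therefore so is $z_1$. Choose $w$ of norm 1 satisfying (2.3) for these $z_0,z_1$. Lemma 4.2, applied to each $f_\beta$, gives

$$(4.3)\qquad \max_{\beta\in J}|w(\beta)|\le K(1+\eta)^p\varepsilon^p .$$

Now recover $w$ by Lagrange interpolation at the endpoints and midpoint of $J$. The nodes are $\eta\varepsilon/2$ apart, so the three basis polynomials have norm $O(\varepsilon^{-2})$. Thus

$$1=\|w\|=O(\varepsilon^{p-2})\qquad\text{as }\varepsilon\to0,$$

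and $p\le2$. ∎

Estimate (4.3) also identifies the evaluations of an optimal iteration. For iterations of order 2, the next result contains Theorems 4.1 and 4.3 of Kung and Traub [73].

**Theorem 4.2**

*If $\varphi\in\Omega$ and $p(\varphi)=2$, then $U_0(x)\equiv x$, and either*

1. *$h=0$, $k\le1$ and $U_1(x,0)\equiv x$, or*
2. *$h=1$, $k=0$ and $U_1(x,y)\equiv x$.*

**Proof**

In the preceding proof, every invisible $w$ of norm 1 satisfies (4.3) with $p=2$. By the mean value theorem, $w'=O(\varepsilon)$ at some point of $J$. Hence $w(0)$ and $w'(0)$ are $O(\varepsilon)$, and for small $\varepsilon$,

$$(4.4)\qquad w(t)=\pm t^2+O(\varepsilon)\,t+O(\varepsilon).$$

If $h,k\ge1$, the constant 1 is invisible. If $h\ge2$ or $k\ge2$, then (2.3) places at most one condition on the polynomials of degree at most 1, so a nonzero one is invisible. Both possibilities contradict (4.4), so $h+k\le1$.

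Each of $z_0,z_1$ is therefore a zero of $w$ or $w'$, and by (4.4) both tend to the origin as $\varepsilon\to0$. In the original coordinate this says that $z_0=x$ and $z_1\to x$. Lemma 4.1 permits all but finitely many $x$, so $U_0(x)\equiv x$.

If $h=0$, then (4.2) shows that $y\to0$ as $\varepsilon\to0$, so $U_1(x,0)\equiv x$. If $h=1$, then $y=s_0$ for all $\varepsilon$. Thus $U_1(x,s_0)=x$ for a dense set of pairs $(x,s_0)$, and hence identically. ∎

In the second alternative the evaluations are $f'(x)$ and $f(x)$, and exchanging them gives the first alternative. Also, a rational iteration with one evaluation can be regarded as a member of $\Omega$ that evaluates $f''(x)$ second and ignores it. By Theorems 4.1 and 4.2 its order is at most 1.

## 5. OPTIMAL EFFICIENCY

Let $c(f^{(i)})\ge0$ be the cost of evaluating $f^{(i)}$. Let $a(\varphi)$ be the least number of operations $+,-,\times,\div$ in a straight-line program for (2.1), with real constants available free. For $p(\varphi)\ge1$, the efficiency measure of Kung and Traub is

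$$e(\varphi,f)=\frac{\log_2p(\varphi)}{c(f^{(h)})+c(f^{(k)})+a(\varphi)} .$$

Write $E_2(f)$ for its supremum over these $\varphi\in\Omega$.

In the next two lemmas $p(\varphi)=2$. By Theorem 4.2 we may assume that $y=f(x)$, that $k\le1$, and that the second point is $z=x+O(y)$. Apply $\varphi$ to $f(t)=s(t-\alpha)$ and take $x,y,s$ as independent variables. Then $\alpha=x-y/s$, and

$$v=s\quad\text{if }k=1,\qquad\qquad v=y+s(z-x)\quad\text{if }k=0 .$$

We expand rational functions as Laurent series in $y$ with coefficients in $\mathbb R(x,s)$. The divisibility argument of Lemma 4.1, with $b=0$ and $d=-y/s$, shows that the output is

$$(5.1)\qquad T=x-\frac ys+O(y^2).$$

**Lemma 5.1**

*If $k=1$, then $a(\varphi)\ge2$.*

**Proof**

By (5.1), $U_2$ depends on all three of $x,y,v$. One operation has only two operands. ∎

**Lemma 5.2**

*If $k=0$, then $a(\varphi)\ge5$.*

**Proof**

Since $T$ depends on $s$, we have $z\ne x$. Thus $x,y,v$ are algebraically independent, and the result of every operation is a well-defined series. Suppose that at most four operations suffice. We may assume that none has result $0$.

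Call a series *regular* if none of its coefficients has a pole at $s=0$. The regular series form a ring. Its *units* are the regular series whose leading coefficient does not vanish identically at $s=0$. Nonzero series free of $s$ are units, and so is $v$. The output $T$ is not regular.

The first result that is not regular must be a quotient $G/H$, with $G,H$ regular and $H$ not a unit. There are two possibilities.

(a) $G$ is a unit. Then the leading coefficient of $G/H$ has a pole at $s=0$, so $G/H\ne T$. Three operations produce the non-units $H$, $G/H$ and $T$, in this order.

(b) $G$ is not a unit. Three operations produce the distinct non-units $G$, $H$ and $G/H$.

In either case these three operations come after the evaluation of $v$, and the only other operation must produce $z$ beforehand. Since $z=x+O(y)$ and $z\neq x$, this forces $z=x\pm y$ and $v=(1\pm s)y$. Products and quotients of units are units. The second operation therefore adds or subtracts two quantities from among $x,y,z,v$ and the constants. The only nonzero non-units obtainable in this way are

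$$S=\pm(v-y)=\pm sy .$$

Call $x,y,z,v,S$ and the constants *initial*. Two operations remain, one of which is the division $G/H$.

Suppose that the other is a multiplication or division. Then $T$ is a product of integer powers of initial quantities. Each nonzero initial quantity except $z$ is a series with one term. Hence the ratio of the coefficients of $y$ and $y^0$ in $T$ is free of $s$, contrary to (5.1).

So the other operation is an addition or subtraction. In case (a), $H=S$ and $G$ is initial. The leading term of $G/S$ has degree $-1$ or $0$ in $y$ and has a pole at $s=0$. This pole survives doubling and survives combination with an initial quantity by addition or subtraction. This contradicts (5.1).

In case (b), $T=G/H$, one of $G,H$ is $S$, and the other is a sum or difference of initial quantities. The latter equals $ST^{\pm1}$, so its coefficient of $y$ is $\pm sx^{\pm1}$. But in every initial quantity the coefficient of $y$ is free of $x$. This is again a contradiction. ∎

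We obtain the efficiency theorem of Kung and Traub [73, Theorem 5.1].

**Theorem 5.1**

*For every $f\in D$,*

$$E_2(f)=\max\left(\frac1{c(f)+c(f')+2},\ \frac1{2c(f)+5}\right).$$

*Thus $\gamma$ is optimal in $\Omega$ when $c(f')\le c(f)+3$, and $\psi$ is optimal in $\Omega$ when $c(f')\ge c(f)+3$.*

**Proof**

By Theorem 4.1, an iteration of positive efficiency has order 2. Theorem 4.2 and Lemmas 5.1 and 5.2 then give the upper bound. The second-order iterations (1.1) use two and five arithmetic operations respectively, so the bound is attained. ∎

## BIBLIOGRAPHY

**Brent, Winograd and Wolfe [73]** Brent, R., Winograd, S. and Wolfe, P., Optimal Iterative Processes for Root-Finding. *Numer. Math.* 20 (1973), 327–341.

**Castro Marín [26a]** Castro Marín, R. A., Order Barriers under Query Budgets: The Kung–Traub Conjecture as a Corollary. Preprint, Zenodo, 2026, doi:10.5281/zenodo.23873507. (As cited in [26b].)

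**Castro Marín [26b]** Castro Marín, R. A., Proof of the Cordero–Torregrosa Conjecture for Methods with Arbitrary Rules and Its Refinement under Paired Function and Jacobian Evaluations. arXiv:2611.08801, 2026.

**Colbrook [26]** Colbrook, M. J., Adversarial Wronskians: A Proof of the Kung–Traub Conjecture. arXiv:2610.40660, 2026.

**Kung and Traub [73]** Kung, H. T. and Traub, J. F., Optimal Order and Efficiency for Iterations with Two Evaluations. Report, Department of Computer Science, Carnegie-Mellon University, November 1973. Published in *SIAM J. Numer. Anal.* 13, No. 1 (1976). (Theorem numbers refer to the report.)

**Kung and Traub [74]** Kung, H. T. and Traub, J. F., Optimal Order of One-Point and Multipoint Iteration. *J. ACM* 21 (1974), 643–651.

**Steffensen [33]** Steffensen, J. F., Remarks on Iteration. *Skandinavisk Aktuarietidskrift* 16 (1933), 64–72.

**Wasilkowski [81]** Wasilkowski, G. W., $n$-Evaluation Conjecture for Multipoint Iterations for the Solution of Scalar Nonlinear Equations. *J. ACM* 28 (1981).

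**Woźniakowski [75]** Woźniakowski, H., Generalized Information and Maximal Order of Iteration for Operator Equations. *SIAM J. Numer. Anal.* 12 (1975), 121–135.

**Woźniakowski [76]** Woźniakowski, H., Maximal Order of Multipoint Iterations Using $n$ Evaluations. In *Analytic Computational Complexity*, edited by J. F. Traub, Academic Press, 1976.
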